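# Convergence rates for split problems with and without viscosity, and characterizations of Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a bounded linear operator from a Hilbert space into a uniformly convex and smooth Banach space $F$. Under a source condition and with suitable weights, the viscosity iteration for the split common null point problem converges at the rate $n^{-1/2}$, whatever $F$ is. We ask when the viscosity term can be dropped in the simplest case, that of a linear equation. We prove that if the resulting Landweber iteration keeps this rate uniformly over $\|T\|\le1$, then $F$ is isomorphic to a Hilbert space. The same conclusion follows if some stopping rule gives, uniformly, an error of order $\sqrt\delta$ at noise level $\delta$. Each of these two properties holds for all equivalent uniformly convex and smooth norms exactly when $F$ is finite dimensional, and holds in $\ell_2(F)$ exactly when $F$ is a Hilbert space.

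**2020 MSC:** 47J25; 46C15; 47H05; 65J20.

**Keywords:** split common null point problem; viscosity method; Landweber iteration; source condition; complemented subspace.

## 1. Introduction

Let $H$ be a real Hilbert space, let $F\ne\{0\}$ be a real uniformly convex and smooth Banach space with duality mapping $J$, and let $T:H\to F$ be bounded and linear. Given maximal monotone operators $A:H\to2^H$ and $B:F\to2^{F^*}$, the split common null point problem asks for a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).$$
For Hilbert spaces it was introduced by Byrne, Censor, Gibali and Reich [3].

In 2015, Alsulami and Takahashi [1] treated the case in which $A$ and $B$ are the normal cones of closed convex sets $C$ and $D$. They obtained weak convergence of
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big(x_n-rT^*J(I-P_D)Tx_n\big).\tag{1.1}$$

In 2017, Suantai et al. [18] obtained strong convergence by adding a viscosity term in the sense of Moudafi [14]. Write $R_\lambda$ for the resolvent of $A$ and $Q_\mu$ for the metric resolvent of $B$.

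**Theorem 1.1** ([18]). *Suppose that $\Omega\neq\varnothing$, $T\ne0$ and $f:H\to H$ is a contraction. Let*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nR_{\lambda_n}\big(x_n-\lambda_nT^*J(I-Q_{\mu_n})Tx_n\big),\tag{1.2}$$
*with positive weights $\alpha_n,\beta_n,\gamma_n$ of sum one. Assume that $\lambda_n\|T\|^2$ and $\gamma_n$ stay in compact subsets of $(0,2)$ and $(0,1)$, respectively, that $\inf\mu_n>0$, and that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n$ converges in norm to the point $z=P_\Omega f(z)$.*

The step size condition here takes no account of the geometry of $F$. Moreover, both test problems in [18] have a single solution, so the contraction has nothing to select. This suggests asking what the viscosity term contributes when it is needed neither for selection nor for strong convergence.

The basic case is a linear equation $Tx=y$, that is, $C=H$ and $D=\{y\}$. Then (1.1) becomes the Landweber iteration
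$$x_{n+1}=x_n-\lambda_nT^*J(Tx_n-y).\tag{1.3}$$
Throughout the paper we fix the step sizes and assume that
$$\|T\|\le1,\qquad 0<a\le\lambda_n\le b<2.\tag{1.4}$$
Rates are measured under the usual source condition
$$Tz=y,\qquad x_1-z=T^*w,\qquad \|w\|\le1.\tag{1.5}$$

In 2006, Schöpfer, Louis and Schuster [16] proved strong convergence of (1.3) for suitable steps. When $F$ is a Hilbert space, (1.5) gives the error $O(n^{-1/2})$, and the error $O(\sqrt\delta)$ after stopping if the data have noise level $\delta$; see [8]. Jin [9] obtained rates for Landweber-type methods with a Banach domain and a Hilbert range. For a Banach range, rates are known after an anchoring term has been added [17, Chapter 7], following an idea of Scherzer [15].

The closest published lower bounds that we know concern matching pursuit. This is (1.3) for the nonsmooth space $F=\ell_\infty(\mathcal D)$, where $Tx$ lists the inner products of $x$ with a dictionary $\mathcal D$. In 2003, Livshitz and Temlyakov [13] showed that the rate $n^{-1/2}$ fails there. Klusowski and Siegel [10] later found the sharp exponent for unit steps.

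We consider an arbitrary $F$. Let $\mathcal E_n(F)$ be the supremum of $\|x_n-z\|$ over all $H,T,z,w$ satisfying (1.4) and (1.5). Let $x_n^\delta$ denote the iterates (1.3) with $y$ replaced by $y^\delta$. Put
$$K(F)=\sup_n\sqrt n\,\mathcal E_n(F),\qquad K_*(F)=\sup\ \delta^{-1/2}\inf_n\|x_n^\delta-z\|.$$
The second supremum runs over the same problems, all $\delta>0$ and all $\|y^\delta-y\|\le\delta$. Thus $K_*(F)=\infty$ means that no stopping rule is uniformly order optimal, even one that knows $z$.

Our main result is that finiteness of either constant forces $F$ to be isomorphic to a Hilbert space (Theorem 3.2). The proof makes (1.3) imitate an elimination process, which yields bounded linear projections onto all finite dimensional subspaces. We also determine when the constants are finite for every equivalent uniformly convex and smooth norm, and when they are finite for $\ell_p(F)$ (Theorem 3.6). In contrast, (1.2) with suitable weights has both rates in every $F$ (Theorem 3.1). The last section contains examples.

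## 2. Preliminaries and lemmas

We write $\langle v,g\rangle$ for the value of $g\in F^*$ at $v\in F$. For a unit vector $v$, the functional $Jv$ is the only one of norm one with $\langle v,Jv\rangle=1$. The metric resolvent satisfies $\mu^{-1}J(v-Q_\mu v)\in BQ_\mu v$, and $R_\lambda$ is firmly nonexpansive.

The duality mapping of a closed subspace $F_0\subset F$ is obtained from $J$ by restriction. By the Hahn–Banach theorem, a problem (1.5) in $F_0$ is therefore also a problem in $F$, with the same iterates. So lower bounds may be proved in subspaces.

**Lemma 2.1** (Lindenstrauss and Tzafriri [12]). *If all finite dimensional subspaces of a Banach space are ranges of linear projections with uniformly bounded norms, then the space is isomorphic to a Hilbert space.*

**Lemma 2.2** (Šmulian; see [7]). *If the norm is Fréchet differentiable at a unit vector $v$, then*
$$\omega_v(s):=\sup\{\|g-Jv\|:\ \|g\|\le1+s,\ \langle v,g\rangle\ge1-s\}\to0\quad\text{as }s\downarrow0.$$

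Lemma 2.2 applies in smooth finite dimensional spaces and in uniformly smooth spaces. By Day's theorem [6], an $\ell_p$-sum, $1<p<\infty$, of spaces with a common modulus of uniform convexity is uniformly convex. Consequently $\ell_p(X)$ is uniformly convex and smooth whenever $X$ is. By duality, it is uniformly smooth if $X$ is also finite dimensional.

The errors $\xi_n=x_n-z$ in (1.3) satisfy
$$\xi_n=T^*w_n,\qquad w_1=w,\qquad w_{n+1}=w_n-\lambda_nJT\xi_n.$$
For any $w\in F^*$ we call $\{\xi_n\}$ the *orbit with source $w$*. It is homogeneous in $w$. Put $t_n=\|w_{n+1}-w_n\|=\lambda_n\|T\xi_n\|$. Then
$$\|\xi_n\|^2\le\|w_n\|\,\|T\xi_n\|,\tag{2.1}$$
$$\|\xi_n\|^2-\|\xi_{n+1}\|^2\ge(2-\lambda_n\|T\|^2)\,t_n\|T\xi_n\|.\tag{2.2}$$

Call a finite or infinite sequence of unit vectors $v_0,v_1,\dots$ a *triangular system* if the functionals $g_i=Jv_i$ satisfy $\langle v_j,g_i\rangle=0$ for $j<i$. For $w\in F^*$ define
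$$\Pi_0w=w,\qquad \pi_i(w)=\langle v_i,\Pi_iw\rangle,\qquad \Pi_{i+1}w=\Pi_iw-\pi_i(w)g_i.\tag{2.3}$$
This is forward substitution, as used for instance in empirical interpolation [2]. The maps $\Pi_i$ and $\pi_i$ are linear. Let $\Gamma(F)$ be the supremum of $|\pi_i(w)|$ over all triangular systems, all $i$ and all $\|w\|\le1$.

**Lemma 2.3.** *Every finite dimensional subspace $E\subset F$ is the range of a projection of norm at most $1+\Gamma(F)$.*

*Proof.* Take subspaces $\{0\}=E_0\subset\dots\subset E_d=E$ with $\dim E_i=i$. For $i<d$ choose a unit vector $v_i\in E_{i+1}$ at distance one from $E_i$. By the Hahn–Banach theorem and smoothness, $Jv_i$ vanishes on $E_i$. So $v_0,\dots,v_{d-1}$ is triangular.

For $j<d$ we have $\langle v_j,\Pi_dw\rangle=\langle v_j,\Pi_{j+1}w\rangle=0$. Also $\Pi_dw=w$ for $w\in E^\perp$. Hence $\Pi_d$ is a projection onto $E^\perp$.

If $\Pi_dw\ne0$, reflexivity gives a unit vector $v_d$ with $Jv_d=\Pi_dw/\|\Pi_dw\|$. Then $v_0,\dots,v_d$ is triangular and $\pi_d(w)=\|\Pi_dw\|$. Thus $\|\Pi_d\|\le\Gamma(F)$, and $I-\Pi_d^*$ is the required projection. □

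We next show that an orbit can imitate (2.3). Fix a triangular system and a number $0<\tau\le1/2$. Let $H$ have an orthonormal basis $\{e_j\}$ with the same index set as the system, and define
$$\varepsilon=\tau^4,\qquad \sigma_j=\varepsilon^{j+1},\qquad Te_j=\sigma_jv_j.\tag{2.4}$$
Then $T$ is compact and $\|T\|\le2\varepsilon$. Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{e_j:j<i\}$. For $g\in F^*$,
$$\langle T^*g,e_i\rangle=\sigma_i\langle v_i,g\rangle,\qquad \|(I-P_{i+1})T^*g\|\le2\varepsilon\sigma_i\|g\|.\tag{2.5}$$

For $x=\sum x^je_j$, applying $g_j$ to $Tx$ gives
$$|x^j|\le\sigma_j^{-1}\|Tx\|+\sum_{m\ge1}\varepsilon^m|x^{j+m}|.$$
Taking the $\ell_2$-norm over $j\le i$, we get $(1-\varepsilon)\|P_{i+1}x\|\le\sigma_i^{-1}\|Tx\|+\varepsilon\|x\|$. Hence
$$\|Tx\|\ge\sigma_i\big(\|P_{i+1}x\|-2\varepsilon\|x\|\big).\tag{2.6}$$
In particular $T$ is injective.

Consider an orbit with $\xi_1\ne0$. Since $\lambda_n\|T\|^2\le2\varepsilon$, no $\xi_n$ vanishes. Dividing (2.2) by $2\|\xi_n\|$ and using (2.6), we obtain
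$$\|\xi_n\|-\|\xi_{n+1}\|\ge\sigma_it_n\left(\frac{\|P_{i+1}\xi_n\|}{\|\xi_n\|}-3\varepsilon\right).\tag{2.7}$$
Define
$$n_i=\inf\{n:\|P_i\xi_n\|\le\tau\|\xi_n\|\},$$
so that $1=n_0\le n_1\le\dots\le\infty$. As $3\varepsilon\le\tau/2$, inequality (2.7) gives
$$\sum_{m\le n<n_{i+1}}t_n\le\frac{2\|\xi_m\|}{\tau\sigma_i}\qquad(m\in\mathbb N).\tag{2.8}$$

If some $n_i$ is infinite, then $\sum t_n<\infty$ by (2.8). In that case $w_n$ has a limit $w_\infty$ and $T\xi_n\to0$, so $\xi_\infty:=T^*w_\infty=0$ by (2.1). With this convention, $\|P_i\xi_{n_i}\|\le\tau\|\xi_{n_i}\|$ always holds. Put
$$u_i=\langle v_i,w_{n_i}\rangle.$$
By (2.5), $u_i\ne0$ implies $n_i<\infty$.

**Lemma 2.4.** *There are absolute constants $\tau_0,C_0>0$ with the following property. If $\tau\le\tau_0$, $u_i\ne0$ and $\|w_{n_i}\|\le|u_i|/\tau$, then:*

1. $\|w_{n_{i+1}}-w_{n_i}+u_ig_i\|\le\omega_{v_i}(C_0\tau)\,|u_i|$;
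2. *some $n<n_{i+1}$ satisfies $n\ge\sigma_i^{-2}/16$ and $\|\xi_n\|\ge\sigma_i|u_i|/2$.*

*Proof.* Write $u=|u_i|$ and $L=\sum_{n_i\le n<n_{i+1}}t_n$. All implied constants below are absolute. By (2.5),
$$\|\xi_{n_i}\|\le\tau\|\xi_{n_i}\|+\sigma_iu+2\tau^3\sigma_iu,$$
and so
$$\|\xi_{n_i}\|\le(1+O(\tau))\sigma_iu.\tag{2.9}$$
Now (2.8) gives $L=O(u/\tau)$. Therefore $\|w_n\|=O(u/\tau)$ for $n_i\le n\le n_{i+1}$, and for these $n$
$$\|(I-P_{i+1})\xi_n\|=O(\tau^3)\sigma_iu.\tag{2.10}$$

We use this to improve the bound on $L$. At the steps with $\|\xi_n\|\ge\tau^2\sigma_iu$, the bracket in (2.7) is at least $1-O(\tau)$. By (2.9), these steps contribute at most $(1+O(\tau))u$ to $L$. Since $\|\xi_n\|$ is nonincreasing, the remaining steps form a final segment, and by (2.8) they contribute at most $2\tau u$. Thus $L\le(1+O(\tau))u$.

At $n=n_{i+1}$, (2.10) gives $(1-\tau)\|\xi_n\|=O(\tau^3)\sigma_iu$. Hence $|\langle v_i,w_{n_{i+1}}\rangle|=O(\tau^3)u$. So the functional $g=(w_{n_i}-w_{n_{i+1}})/u_i$ satisfies
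$$1-O(\tau^3)\le\langle v_i,g\rangle\le\|g\|\le L/u\le1+O(\tau).$$
This proves (1), and shows that $L>u/2$ for small $\tau$.

Let $n$ be the first index with $\sum_{k=n_i}^nt_k>u/2$. Then $n<n_{i+1}$ and $|\langle v_i,w_n\rangle|\ge u/2$, so $\|\xi_n\|\ge\sigma_iu/2$. For small $\tau$, the Cauchy–Schwarz inequality, (2.2) and (2.9) give
$$\frac{u^2}4\le\Big(\sum_{k=n_i}^n\lambda_k\Big)\Big(\sum_{k=n_i}^nt_k\|T\xi_k\|\Big)\le2n\|\xi_{n_i}\|^2\le4n\sigma_i^2u^2.$$
This proves (2). □

The next two lemmas provide systems in which (2.3) grows exponentially, even in the presence of errors.

**Lemma 2.5.** *Let $X\neq\{0\}$ be uniformly convex and smooth, let $1<p<\infty$, and suppose that $\ell_p(X)$ is not a Hilbert space. Then some uniformly smooth closed subspace $F_0\subset\ell_p(X)$ contains a triangular system $\{v_i\}_{i\ge0}$ with the following properties.*

1. *There are $M\in\mathbb N$ and $\eta\in(0,1]$ with $M\eta\ge4$ such that $\langle v_j,g_i\rangle=-\eta$ for $0<j-i\le M$ and $\langle v_j,g_i\rangle=0$ for $j-i>M$.*
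2. *Some $w\in F_0^*$ satisfies $\langle v_0,w\rangle=1$ and $\langle v_j,w\rangle=0$ for all $j\ge1$.*
3. *The function $\omega_{v_i}$, computed in $F_0$, does not depend on $i$.*

*Proof.* The map $\varphi(x)=\|x\|^{p-2}J_Xx$, with $\varphi(0)=0$, is an odd bijection of $X$ onto $X^*$. On unit vectors of $\ell_p(X)$, the duality mapping applies $\varphi$ to each coordinate.

Suppose that $\varphi$ were additive. Then $\varphi(2x)=2\varphi(x)$ would give $p=2$, and expanding $\langle x\pm x',\varphi(x\pm x')\rangle$ would give the parallelogram law. So $\varphi$ is not additive. Consequently there are $y_1,y_2,y_3\in X$ with
$$\varphi(y_1)+\varphi(y_2)+\varphi(y_3)=0,\qquad \bar y:=\tfrac13(y_1+y_2+y_3)\ne0.$$
Scale them so that $\frac13\sum\|y_k\|^p=1$. Choose a negative multiple $y_0$ of $\bar y$ with $\langle\bar y,\varphi(y_0)\rangle=-8$, and an integer $M\ge\|y_0\|^p$.

Let $X_0=\operatorname{span}\{y_1,y_2,y_3\}$ and $Z=L_p(\{1,2,3\}^M;X_0)$, with the uniform probability measure. Define $Y_0\equiv y_0$ and $Y_k(s)=y_{s_k}$ for $1\le k\le M$. For $k\ne l$, independence gives
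$$\mathbb E\langle Y_l,\varphi(Y_k)\rangle=\begin{cases}-8,&k=0,\\ 0,&k\ge1.\end{cases}\tag{2.11}$$

The space $F_0=\ell_p(\mathbb Z;Z)$ is isometric to $\ell_p(X_0)$. Put $D=\|y_0\|^p+M\le2M$. Let $v_i$ have the entry $D^{-1/p}Y_k$ at position $i-k$ for $0\le k\le M$, and zero entries elsewhere. Then $\|v_i\|=1$.

By (2.11), only position $i$ can contribute to $\langle v_j,g_i\rangle$ when $j\ne i$. This gives triangularity and (1) with $\eta=8/D$. The bound $\eta\le1$ holds because $|\langle v_1,g_0\rangle|\le1$. Only $v_0$ has a nonzero entry at position $-M$, which gives (2). Finally, (3) holds because the shift is a surjective isometry of $F_0$. □

**Lemma 2.6.** *Let $M\in\mathbb N$ and $M\eta\ge4$. Let $u_0=1,u_1,\dots,u_i$ be real numbers, and put $S_j=\sum_{0\le k<j}u_k$, with $S_j=0$ for $j\le0$. Suppose that*
$$u_j\ge\eta(S_j-S_{j-M})-\tfrac\eta4S_j\qquad(1\le j\le i).$$
*Then $u_j\ge\frac\eta4S_j$ and $S_j\ge(1+\frac\eta4)^{j-1}$ for $1\le j\le i$.*

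*Proof.* Assume the assertion for indices below $j$. Then $S_{k+1}\ge(1+\eta/4)S_k$ for all $k<j$, which gives the bound on $S_j$. Since $(1+\eta/4)^M\ge2$, it also gives $S_{j-M}\le S_j/2$. The bound on $u_j$ follows. □

The last lemma limits the growth in finite dimensions.

**Lemma 2.7.** *Let $\dim F=d$, $\|T\|\le1$ and $c>0$. Let $\{w_n\}\subset F^*$ be any sequence, and put $\xi_n=T^*w_n$ and $t_n=\|w_{n+1}-w_n\|$. Suppose that $t_n=0$ whenever $\xi_n=0$, and that*
$$\|\xi_n\|^2-\|\xi_{n+1}\|^2\ge2c\,t_n\|T\xi_n\|\qquad(n\in\mathbb N).$$
*Then $\|w_n\|\le e^{16d/c}\|w_1\|$ for all $n$.*

*Proof.* We may assume $w_1\ne0$. Put $U_n=\|w_1\|+\sum_{k<n}t_k\ge\|w_n\|$. The ratios $q_n=\|\xi_n\|/U_n\le1$ are nonincreasing, so the sets
$$I_k=\{n:2^{-k-1}<q_n\le2^{-k}\},\qquad k\ge0,$$
are intervals. Outside their union $t_n=0$. For nonempty $I_k$ put
$$A_k=2^{k+1}\inf_{n\in I_k}\frac{\|T\xi_n\|}{\|\xi_n\|}.$$
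As in (2.1), $\|T\xi_n\|/\|\xi_n\|\ge q_n$, so $A_k\ge1$.

On $I_k$ we have $\|\xi_n\|-\|\xi_{n+1}\|\ge c\,2^{-k-1}A_kt_n$. With $m=\min I_k$, this gives $\sum_{n\in I_k}t_n\le2U_m/(cA_k)$. Therefore
$$\sup_nU_n\le\|w_1\|\exp\Big(\frac2c\sum_k\frac1{A_k}\Big).\tag{2.12}$$

Fix $j\ge0$ and consider the indices $k$ with $2^j\le A_k<2^{j+1}$. For each of them, normalizing a suitable $\xi_n$ with $n\in I_k$ gives a unit vector $h_k=T^*\psi_k$ with $\|\psi_k\|\le2^{k+1}$ and $\|Th_k\|\le2^{j-k}$. For two such indices $k<l$,
$$|\langle h_l,h_k\rangle|=|\langle Th_l,\psi_k\rangle|\le2^{j+1-(l-k)}.$$
Restrict the indices to one residue class modulo $j+3$. In each row of the Gram matrix, the absolute values of the off-diagonal entries then sum to at most $2\sum_{m\ge1}4^{-m}<1$. So these vectors are linearly independent. They lie in the range of $T^*$, so there are at most $d$ of them. It follows that
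$$\sum_k\frac1{A_k}\le d\sum_{j\ge0}(j+3)2^{-j}=8d,$$
and (2.12) finishes the proof. □

## 3. Main results

We begin with the viscosity iteration, which serves as the point of comparison. For operator equations, estimates of this kind are known [15, 17].

**Theorem 3.1.** *Assume (1.4). Let $f$ be a contraction with constant $\rho\in[0,1)$. Let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one, and suppose that*
$$\inf\gamma_n>0,\qquad\inf\mu_n>0,\qquad n\alpha_n\to\kappa<\infty,\qquad 2\kappa(1-\rho)>1.$$
*Suppose that $z\in\Omega$ satisfies*
$$f(z)-z=q+T^*w,\qquad\nu q\in Az,\qquad\nu w\in BTz\tag{3.1}$$
*for some $\nu>0$. Let $\|\zeta\|\le\delta$, where $\delta\ge0$, and let $\{x_n\}$ be given by (1.2) with $Tx_n$ replaced by $Tx_n-\zeta$. Then*
$$\|x_n-z\|^2\le C\,(n^{-1}+n\delta^2).$$
*The constant depends only on the scalar parameters and on upper bounds for $\|q\|$, $\|w\|$ and $\|x_1-z\|$.*

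*Proof.* Below, $C,c_1,c_2$ denote positive constants of the kind described. Put
$$\xi_n=x_n-z,\qquad\Delta=f(z)-z,\qquad r_n=(I-Q_{\mu_n})(Tx_n-\zeta),$$
$$p_n=x_n-\lambda_nT^*Jr_n,\qquad z_n=R_{\lambda_n}p_n.$$

Let $0\le s\le s_0:=\nu a\min\{1,\inf\mu_n\}$. The sets $Az$ and $BTz$ are convex and contain $0$. Hence $z=R_{\lambda_n}(z+sq)$ and $sw/(\lambda_n\mu_n)\in BTz$. For $\psi=\lambda_nJr_n-sw$, the monotonicity of $B$ gives
$$\langle T\xi_n,\psi\rangle\ge\langle r_n+\zeta,\psi\rangle\ge\lambda_n\|r_n\|^2-s\|w\|\|r_n\|-\delta\|\psi\|.$$
We have $p_n-z-sq=\xi_n-s\Delta-T^*\psi$ and $\|\psi\|\le\lambda_n\|r_n\|+s\|w\|$. So firm nonexpansiveness yields
$$\begin{aligned}\|z_n-z\|^2\le{}&\|\xi_n-s\Delta\|^2-\lambda_n(2-\lambda_n)\|r_n\|^2-\|p_n-z_n-sq\|^2\\&+C(s+\delta)\|r_n\|+C(s+\delta)^2.\end{aligned}$$
Also $\|z_n-x_n\|\le\|p_n-z_n-sq\|+2\|r_n\|+s\|q\|$. By Young's inequality,
$$\|z_n-z\|^2\le\|\xi_n\|^2-2s\langle\Delta,\xi_n\rangle-c_1\|z_n-x_n\|^2+C(s^2+\delta^2).\tag{3.2}$$
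With $s=0$ this implies
$$\|\xi_{n+1}\|\le\|\xi_n\|+\|\Delta\|+C\delta.\tag{3.3}$$

For large $n$ we may take $s=\alpha_n/\gamma_n$. Put
$$m_n=\beta_n\xi_n+\gamma_n(z_n-z)=(1-\alpha_n)\xi_n+\gamma_n(z_n-x_n).$$
By convexity and (3.2),
$$\|m_n\|^2\le(1-\alpha_n)^2\|\xi_n\|^2-2\alpha_n(1-\alpha_n)\langle\Delta,\xi_n\rangle-c_2\|z_n-x_n\|^2+C(\alpha_n^2+\delta^2).$$
Moreover $\|f(x_n)-z\|\le\|\Delta\|+\|\xi_n\|$, and
$$\langle f(x_n)-z,m_n\rangle\le(1-\alpha_n)\langle\Delta,\xi_n\rangle+\rho\|\xi_n\|^2+\|f(x_n)-z\|\|z_n-x_n\|.$$
Now expand the square of $\xi_{n+1}=m_n+\alpha_n(f(x_n)-z)$. The terms in $\langle\Delta,\xi_n\rangle$ cancel, and Young's inequality gives
$$\|\xi_{n+1}\|^2\le\big(1-2(1-\rho)\alpha_n+C\alpha_n^2\big)\|\xi_n\|^2+C(\alpha_n^2+\delta^2).$$

Choose $1<\sigma<2\kappa(1-\rho)$. For all $n$ from some $N\ge\sigma$ on,
$$\|\xi_{n+1}\|^2\le(1-\sigma/n)\|\xi_n\|^2+C(n^{-2}+\delta^2).$$
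This recursion preserves the bound $\|\xi_n\|^2\le C'(n^{-1}+n\delta^2)$ if $C'\ge\max\{C,C/(\sigma-1)\}$. By (3.3), the bound holds for $n\le N$ when $C'$ is large enough. □

For the equation $Tx=y$, take $A=0$, let $B$ be the normal cone of $\{y\}$, and put $f\equiv x_1$ and $\zeta=y^\delta-y$. Then (1.5) implies (3.1). So the viscosity iteration has error $O(n^{-1/2})$ for exact data, and error $O(\sqrt\delta)$ at $n=\lceil1/\delta\rceil$ for noisy data. Both bounds are uniform in $F$ and $T$.

We now remove the viscosity term.

**Theorem 3.2.** *For every uniformly convex and smooth $F$,*
$$K(F)\ge\tfrac18\Gamma(F),\qquad K_*(F)\ge\sqrt{\Gamma(F)}.$$
*In particular, if $K(F)<\infty$ or $K_*(F)<\infty$, then $F$ is isomorphic to a Hilbert space.*

*Proof.* Let $v_0,\dots,v_d$ be triangular, let $\|w\|\le1$, and put $s=\pi_d(w)$. We show that $K(F)\ge|s|/8$ and $K_*(F)\ge\sqrt{|s|}$.

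We may replace $F$ by the span of the system, so that Lemma 2.2 applies. No $\pi_i$ is the zero functional, because $\pi_i(g_i)=1$. By density we may therefore assume that $\pi_i(w)\ne0$ for all $i$. Let $T$ be the operator (2.4). All limits below are taken as $\tau\to0$.

Consider an orbit whose source $\tilde w$ is independent of $\tau$ and satisfies $\pi_i(\tilde w)\ne0$ for $i<d$. We claim that
$$w_{n_i}\to\Pi_i\tilde w\quad\text{and}\quad u_i\to\pi_i(\tilde w)\qquad(0\le i\le d).\tag{3.4}$$
This is clear for $i=0$. If it holds for some $i<d$, then the hypotheses of Lemma 2.4 hold for small $\tau$. Part (1) of that lemma and Lemma 2.2 give $w_{n_{i+1}}\to\Pi_i\tilde w-\pi_i(\tilde w)g_i=\Pi_{i+1}\tilde w$. The claim follows.

**Case 1: exact data.** Take $\tilde w=w$. For small $\tau$, Lemma 2.4 applies with $i=d$ as well. Its part (2) gives an index $n$ with $\sqrt n\,\|\xi_n\|\ge|u_d|/8$. Hence $K(F)\ge|s|/8$.

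**Case 2: noisy data.** Put $h=s\sigma_de_d=T^*(sg_d)$ and
$$z=0,\qquad x_1=T^*w,\qquad y^\delta=Th,\qquad\delta=|s|\sigma_d^2.$$
Then $\|h\|=\sqrt{|s|\delta}$, so it suffices to prove that
$$\inf_n\|x_n^\delta\|\ge(1-o(1))\|h\|.\tag{3.5}$$

The sequence $\xi_n=x_n^\delta-h$ is the orbit with source $\tilde w=w-sg_d$. If $d=0$, it vanishes and (3.5) is clear. Let $d\ge1$. We have $\pi_i(\tilde w)=\pi_i(w)$ for $i<d$ and $\pi_d(\tilde w)=0$. By (3.4), $u_d\to0$. There are three kinds of indices $n$.

- If $n\ge n_d$, then $\|\xi_n\|\le\|\xi_{n_d}\|\le\sigma_d|u_d|/(1-\tau)=o(\|h\|)$.
- If $\|\xi_n\|\ge2\|h\|$, then $\|x_n^\delta\|\ge\|h\|$.
- If $n<n_d$ and $\|\xi_n\|<2\|h\|$, then (2.8) with $i=d-1$ gives $\|w_n-w_{n_d}\|\le4\tau^3|s|$. Hence
$$|\langle x_n^\delta,e_d\rangle|\ge\sigma_d\big(|s|-|u_d|-4\tau^3|s|\big)=(1-o(1))\|h\|.$$

These estimates are uniform in $n$, and (3.5) follows. The last assertion of the theorem now follows from Lemmas 2.3 and 2.1. □

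Theorem 3.2 concerns bounds that are uniform over $\|T\|\le1$, and its proof uses a family of finite rank operators of small norm. We do not know whether every space not isomorphic to a Hilbert space admits a single equation for which the rate fails. In $\ell_p$-sums a single equation suffices, and a power of $n$ is lost.

**Theorem 3.3.** *Let $X\ne\{0\}$ be uniformly convex and smooth, let $1<p<\infty$, and suppose that $F=\ell_p(X)$ is not a Hilbert space. Then there are a compact injective operator $T:\ell_2\to F$ with $\|T\|=1$, a problem (1.5), and constants $c>0$ and $0<\theta<1/2$ such that*
$$\|x_n-z\|\ge c\,n^{-\theta}\qquad(n\in\mathbb N)$$
*for the iteration (1.3) with any steps satisfying (1.4).*

*Proof.* Take $F_0$, $\{v_i\}$, $M$, $\eta$ and $w$ from Lemma 2.5. Fix $\tau\le\min\{\tau_0,1/2\}$ so small that
$$\omega_{v_0}(C_0\tau)\le\frac\eta4,\qquad\tau\le\frac{\eta}{4(\|w\|+2)}.$$
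Let $T:\ell_2\to F_0$ be given by (2.4), consider the orbit with source $w$, and put $S_j=\sum_{k<j}u_k$.

We show by induction that the hypotheses of Lemma 2.4 hold for every $i$. They hold for $i=0$, since $u_0=1$. Suppose they hold for all indices below some $i\ge1$. Then
$$\Big\|w_{n_j}-w+\sum_{k<j}u_kg_k\Big\|\le\frac\eta4\sum_{k<j}|u_k|\qquad(1\le j\le i).\tag{3.6}$$
Evaluate the functional in (3.6) at $v_j$ and apply Lemma 2.6, successively for $j=1,\dots,i$. This shows that every $u_j$ is positive and that
$$u_i\ge\frac\eta4S_i,\qquad S_i\ge G^{i-1},\qquad\text{where }G=1+\frac\eta4.\tag{3.7}$$
By (3.6) and (3.7), $\|w_{n_i}\|\le\|w\|+2S_i\le(\|w\|+2)S_i\le u_i/\tau$. This completes the induction.

All $n_i$ are therefore finite, and Lemma 2.4(2) gives $n_i\ge\varepsilon^{-2i}/16$. Define $\theta$ by $\varepsilon^{2\theta}=\varepsilon G$. Since $\varepsilon<\varepsilon G<1$, we have $0<\theta<1/2$. For $n_i\le n<n_{i+1}$,
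$$\|\xi_n\|\ge\|\xi_{n_{i+1}}\|\ge\sigma_{i+1}u_{i+1}\ge\frac{\eta\varepsilon^2}4(\varepsilon G)^i\ge\frac{\eta\varepsilon^2}4(16n)^{-\theta}.$$

It remains to normalize. By homogeneity we may divide $w$ by its norm. Next identify $F$ with $F\oplus_pX$, and replace $T$ by the operator $(x,t)\mapsto(Tx,tv)$ on $\ell_2\oplus\mathbb R$. Choose $v\in X\setminus\{0\}$ so that this operator has norm one. It is compact and injective, and its orbit with source $(w,0)$ is $(\xi_n,0)$. □

Recall that $\ell_p$ is *finitely representable* in $F$ if each of its finite dimensional subspaces embeds in $F$ with distortion arbitrarily close to one. By Krivine's theorem [11], this holds whenever $F$ contains an isomorphic copy of $\ell_p$. So the following loss cannot be removed by renorming such a space.

**Corollary 3.4.** *If $\ell_p$ is finitely representable in $F$ for some $p\in(1,\infty)\setminus\{2\}$, then $\mathcal E_n(F)\ge cn^{-\theta}$ for all $n$, with $c>0$ and $\theta<1/2$ depending only on $p$.*

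*Proof.* Take $T$ and $w$ from the preceding proof with $X=\mathbb R$, before normalization. Then $T^*w=\sigma_0e_0$. For $k\ge2$ choose a linear map $V_k$ from the range of $TP_k$ into $F$ with $(1-1/k)\|v\|\le\|V_kv\|\le\|v\|$. Put $T_k=V_kTP_k$. Extending $w\circ V_k^{-1}$ to $F$ gives $w^{(k)}$ with $\|w^{(k)}\|\le2\|w\|$ and $T_k^*w^{(k)}=T^*w$.

The convex functions $\phi_k=\frac12\|T_k\cdot\|^2$ converge uniformly on bounded sets to the Fréchet differentiable function $\phi=\frac12\|T\cdot\|^2$. Suppose that $x^{(k)}\to x$. For fixed $t>0$, uniformly over unit vectors $h$,
$$t\langle\nabla\phi_k(x^{(k)}),h\rangle\le\phi_k(x^{(k)}+th)-\phi_k(x^{(k)})=\phi(x+th)-\phi(x)+o(1).$$
Letting $k\to\infty$ and then $t\to0$ shows that $\nabla\phi_k(x^{(k)})\to\nabla\phi(x)$ in norm. Since $\nabla\phi_k=T_k^*JT_k$, the $n$th term of the orbit for $T_k$ tends to $\xi_n$ for each fixed $n$. Hence $\mathcal E_n(F)\ge\|\xi_n\|/(2\|w\|)$. □

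We turn to spaces in which both rates hold. The Hilbert case is classical [8], and we include its short proof for variable steps.

**Theorem 3.5.** *If $F$ is a Hilbert space, then $K(F)$ and $K_*(F)$ are finite. If $\dim F=d<\infty$, then both are at most $e^{Cd}$, where $C$ depends only on $a$ and $b$. For $F=\ell_p^d$ with $p\in(1,\infty)\setminus\{2\}$, both are at least $ce^{cd}$, where $c>0$ depends only on $p$.*

*Proof.* Suppose that $\|w_n\|\le W$ along an orbit with $\|w\|\le1$, where $W\ge1$. By (2.1) and (2.2),
$$\|\xi_{n+1}\|^2\le\|\xi_n\|^2-a(2-b)W^{-2}\|\xi_n\|^4.$$
So $\|\xi_n\|^{-2}$, while it is finite, increases by at least $a(2-b)W^{-2}\le1$ at each step. As $\|\xi_1\|\le1$, we get
$$\|\xi_n\|^2\le\frac{W^2}{a(2-b)\,n}.$$
In a Hilbert space $w_{n+1}=(I-\lambda_nTT^*)w_n$, so we may take $W=1$. In dimension $d$, Lemma 2.7 allows $W=e^{32d/(2-b)}$. This proves the upper bounds for $K(F)$.

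For noisy data put $\xi_n=x_n^\delta-z$, $r_n=Tx_n^\delta-y^\delta$ and $t_n=\lambda_n\|r_n\|$. Then $\xi_n=T^*w_n$ with $w_{n+1}=w_n-\lambda_nJr_n$, and
$$\|\xi_n\|^2-\|\xi_{n+1}\|^2\ge t_n\big((2-b)\|r_n\|-2\delta\big)\ge-\frac{b\delta^2}{2-b}.\tag{3.8}$$

**Case 1: $F$ is a Hilbert space.** By linearity, $x_n^\delta-x_n$ is a noisy iteration with $x_1=z=0$. So (3.8) gives $\|x_n^\delta-x_n\|^2\le b(n-1)\delta^2/(2-b)$. The choice $n=\lceil1/\delta\rceil$ shows that $K_*(F)<\infty$.

**Case 2: $\dim F=d$.** Let $N$ be the first index with $\|r_N\|\le4\delta/(2-b)$. For $n<N$ we have $\xi_n\ne0$ and $\|T\xi_n\|\le2\|r_n\|$, and (3.8) gives
$$\|\xi_n\|^2-\|\xi_{n+1}\|^2\ge\frac{2-b}2t_n\|r_n\|\ge\frac{2-b}4t_n\|T\xi_n\|.$$
The first inequality shows that $N$ is finite. Apply Lemma 2.7 to the sequence $w_{\min\{n,N\}}$ with $c=(2-b)/8$. We obtain
$$\|\xi_N\|^2\le\|w_N\|\|T\xi_N\|\le e^{128d/(2-b)}\Big(1+\frac4{2-b}\Big)\delta,$$
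which is the required bound for $K_*(F)$.

Finally, take $X=\mathbb R$ in Lemma 2.5. The vectors $v_0,\dots,v_i$ occupy at most $(i+M+1)3^M$ coordinates, and Lemma 2.6 gives $\pi_i(w)\ge\frac\eta4(1+\frac\eta4)^{i-1}$. So $\Gamma(\ell_p^d)$ grows at least exponentially in $d$, and Theorem 3.2 gives the lower bounds. □

**Theorem 3.6.** *Let $F\neq\{0\}$ be uniformly convex and smooth. Let $\mathcal K$ denote either $K$ or $K_*$, for any fixed steps satisfying (1.4).*

1. *$\mathcal K$ is finite for some equivalent uniformly convex and smooth norm on $F$ if and only if $F$ is isomorphic to a Hilbert space.*
2. *$\mathcal K$ is finite for every such norm if and only if $F$ is finite dimensional.*
3. *For $1<p<\infty$, $\mathcal K(\ell_p(F))$ is finite if and only if $p=2$ and the norm of $F$ comes from an inner product.*

*Proof.* All three sufficiency statements follow from Theorem 3.5. Necessity in (1) is Theorem 3.2.

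If $\ell_p(F)$ is not a Hilbert space, then Lemmas 2.5 and 2.6 give $\Gamma(\ell_p(F))=\infty$. Theorem 3.2 then gives necessity in (3).

For (2), let $F$ be infinite dimensional. By (1) we may assume that $F$ is isomorphic to a Hilbert space $H'$. Then $F$ is also isomorphic to the uniformly convex and smooth space $\ell_2(H'\oplus_2\ell_4^2)$, for which $\mathcal K$ is infinite by (3). □

## 4. Examples and numerical results

**Example 4.1.** Let $F=\ell_2(\ell_r^2)$ with $r\in(1,\infty)\setminus\{2\}$. Its norm is within a factor $2^{|1/2-1/r|}$ of a Hilbert norm, and this factor tends to one as $r\to2$. Nevertheless, Theorem 3.3 gives an equation with a unique solution on which (1.3) has error at least $cn^{-\theta}$ with $\theta<1/2$. By Theorem 3.1, the viscosity iteration solves the same equation with error $O(n^{-1/2})$. In particular, being isomorphic to a Hilbert space is not sufficient for $K(F)<\infty$.

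**Example 4.2.** Let $F$ be the $\ell_2$-sum of the spaces $\ell_{p_k}^{d_k}$, where $p_k=2+1/k$ and $d_k=k^k$. This space is uniformly convex and smooth. It has type $2$ and cotype $q$ for every $q>2$, so Corollary 3.4 does not apply. The Banach–Mazur distance from the $k$th summand to a Euclidean space is $k^{k/(4k+2)}$, which is unbounded. Hence $K(F)=K_*(F)=\infty$ by Theorem 3.2.

**Example 4.3.** In $\ell_p(\mathbb Z)$ there are triangular systems for which (2.3) can be solved in closed form. Let $0<r<1$ and $c=r^{1-p}-r$. Define
$$y(k)=0\quad(k<0),\qquad y(0)=1,\qquad y(k)=-cr^{k-1}\quad(k\ge1).$$
This is the coefficient sequence of a $p$-inner function in the sense of Cheng, Mashreghi and Ross [5]. Related departures from the Hilbert theory of inner functions appear in [4].

Put $v_j=y(\cdot+j)/\|y\|$ and $G=(r^{p-1}+c^{p-1})^{-1}$. Summing geometric series gives
$$\langle v_j,g_i\rangle=0\quad(j<i),\qquad\langle v_j,g_i\rangle=-(G-r)\,r^{j-i-1}\quad(j>i).$$
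Let $w$ be the multiple of the functional $v\mapsto v(1)-rv(0)$ with $\langle v_0,w\rangle=1$. It vanishes at $v_j$ for $j\ge1$, and (2.3) gives
$$\pi_j(w)=(G-r)\,G^{j-1}\qquad(j\ge1).$$

| $p$ | $r$ | $c$ | $G$ |
|---|---|---|---|
| 3 | 0.90 | 0.3346 | 1.085 |
| 4 | 0.90 | 0.4717 | 1.199 |
| 6 | 0.92 | 0.5973 | 1.360 |
| 10 | 0.95 | 0.6367 | 1.545 |

Table 1. Rounded values of the growth factor in Example 4.3.

In the proof of Theorem 3.2, each additional vector of this system raises the rank of $T$ by one and multiplies the lower bound for $K(\ell_p)$ by $G$.

## References

[1] S. M. Alsulami and W. Takahashi, Iterative methods for the split feasibility problem in Banach spaces, J. Nonlinear Convex Anal. 16 (2015), 585–596.

[2] M. Barrault, Y. Maday, N. C. Nguyen and A. T. Patera, An 'empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations, C. R. Math. Acad. Sci. Paris 339 (2004), 667–672.

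[3] C. Byrne, Y. Censor, A. Gibali and S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759–775.

[4] R. Cheng and J. G. Dragas, On the failure of canonical factorization in $\ell^p_A$, J. Math. Anal. Appl. 479 (2019), 1939–1955.

[5] R. Cheng, J. Mashreghi and W. T. Ross, Inner functions and zero sets for $\ell^p_A$, Trans. Amer. Math. Soc. 372 (2019), 2045–2072.

[6] M. M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504–507.

[7] R. Deville, G. Godefroy and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[8] H. W. Engl, M. Hanke and A. Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

[9] Q. Jin, Convergence rates of Landweber-type methods for inverse problems in Banach spaces, arXiv:2411.09113.

[10] J. M. Klusowski and J. W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.

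[11] J.-L. Krivine, Sous-espaces de dimension finie des espaces de Banach réticulés, Ann. of Math. 104 (1976), 1–29.

[12] J. Lindenstrauss and L. Tzafriri, On the complemented subspaces problem, Israel J. Math. 9 (1971), 263–269.

[13] E. D. Livshitz and V. N. Temlyakov, Two lower estimates in greedy approximation, Constr. Approx. 19 (2003), 509–523.

[14] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[15] O. Scherzer, A modified Landweber iteration for solving parameter estimation problems, Appl. Math. Optim. 38 (1998), 45–68.

[16] F. Schöpfer, A. K. Louis and T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, Inverse Problems 22 (2006), 311–329.

[17] T. Schuster, B. Kaltenbacher, B. Hofmann and K. S. Kazimierski, Regularization Methods in Banach Spaces, de Gruyter, Berlin, 2012.

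[18] S. Suantai, K. Srisap, N. Naprang, M. Mamat, V. Yundon and P. Cholamjiak, Convergence theorems for finding the split common null point in Banach spaces, Appl. Gen. Topol. 18 (2017), 345–360.
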